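\documentclass[onecolumn,aps,pre,longbibliography]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb E}
\newcommand{\Eo}{\mathbb E^{\circ}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\hs}[1]{\|#1\|_{\rm hs}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\s}{\mathsf s}

\begin{document}

\title{Airy Levels and Fidelity Susceptibility at the Fluctuating Edge\\ of Many-Body Hamiltonians with High-Order Interactions}
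\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We prove that the fidelity susceptibility of the lowest states of a class of many-body Hamiltonians follows the spectral-edge law of the Gaussian ensembles. The Hamiltonians are sums of $m\ge D^{\varepsilon}$ fixed Pauli strings with independent Gaussian couplings of equal variance. Here $D$ is the Hilbert-space dimension, $\varepsilon>0$ is arbitrary, and the strings obey an explicit mixing condition on their commutation signs. The class contains typical sets of strings, real or complex. It also contains the Sachdev--Ye--Kitaev model of $N$ Majorana fermions with even interaction order $\varepsilon N\le q<N/2$, in a parity sector and outside the symplectic case. Measured from a sample-dependent edge, the lowest levels converge to the Airy process of index $\beta=1$ or $2$, jointly with their quantum geometric tensors divided by $D^{1/3}$. This includes the regime $m\ll D^{4/3}$, where the edge itself fluctuates over many level spacings. Models with fixed interaction order are not covered.
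\end{abstract}

\maketitle

\section{Introduction}

The lowest eigenstates of a Gaussian random matrix resist perturbations better than all others. Their fidelity susceptibility (FS) is of order $D^{1/3}$, against order $D$ in the bulk~\cite{Sierant,Penner}, and its distribution has been computed for the unitary and orthogonal ensembles~\cite{First,Source}. Reference~\cite{Source} proposes that this law may also govern the low-lying states of Sachdev--Ye--Kitaev (SYK) type theories. Can a Hamiltonian with far fewer random parameters than levels reproduce it?

There is a known obstacle. With few couplings, collective fluctuations move the edge over many level spacings and remove the Airy structure from averaged quantities. For this reason Refs.~\cite{Edge,First} distinguish `sparse' systems from `dense' ones, whose number of parameters is comparable to $D$, and associate the rigid first levels with the latter. Numerical work nevertheless finds Airy features in the lowest SYK gaps~\cite{Numerics}.

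Rigorous work on these Hamiltonians has treated the density of states~\cite{FTW}, the leading-order ground-state energy~\cite{Chen,He,BKM}, and local laws and delocalization~\cite{BC}. General comparison theorems locate the spectra of structured random matrices~\cite{BBvH}. These results do not resolve individual levels at the edge. Airy statistics around a random edge are known for sparse random graphs~\cite{HLY}, where every row of the matrix carries its own randomness.

We prove that the Airy levels and their state geometry both survive with only $D^\varepsilon$ Gaussian couplings, for any $\varepsilon>0$, provided the interaction operators satisfy a mixing condition. The operators are fixed, the couplings have equal variance, and the perturbation changes those same couplings. The result covers the orthogonal and unitary classes, and in these classes it applies to the SYK model with interaction order proportional to the number of fermions.

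Section~\ref{sec:QGT} defines the models and states the theorem. Section~\ref{sec:FS} derives it from an estimate on a scale-dependent resolvent and verifies the examples. Section~\ref{sec:Conclusion} discusses its scope. The appendices prove the resolvent estimate by induction over scales.

\section{Quantum geometric tensor of the lowest states}
\label{sec:QGT}

Let $D=2^n$, and let $\mathcal P$ be a set of $m$ distinct nonidentity Pauli strings on $n$ qubits. We consider
\begin{equation}
H=\frac1{\sqrt m}\sum_{P\in\mathcal P}J_PP
\end{equation}
with independent standard Gaussian $J_P$, and denote its levels by $E_1\le E_2\le\cdots$. Let $V_1,\dots,V_k$ be independent copies of $H$ built from the same set $\mathcal P$. For the family $H+\sum_\alpha\lambda_\alpha V_\alpha$, the quantum geometric tensor~\cite{PV} of a simple level is
\begin{equation}
g^{(j)}_{\alpha\alpha'}=\sum_{l\ne j}\frac{\langle j|V_\alpha|l\rangle\langle l|V_{\alpha'}|j\rangle}{(E_j-E_l)^2}.
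\end{equation}
Its diagonal entries are the fidelity susceptibilities.

For each Pauli string $Q$, define $\mu(Q),\mu'(Q)\in[-1,1]$ by
\begin{equation}
\frac1m\sum_{P\in\mathcal P}PQP=\mu(Q)Q,\qquad
\frac1m\sum_{P\in\mathcal P}PQP^T=\mu'(Q)Q.
\end{equation}
We call $\mathcal P$ \emph{$\varepsilon$-mixing of class $\beta$} if:
\begin{enumerate}
\item $m\ge D^\varepsilon$, and $\mu(Q)\le1-\varepsilon$ for every $Q\ne1$;
\item at most $m^{1/10}$ strings $Q$, called \emph{slow}, have $\max(|\mu(Q)|,|\mu'(Q)|)>D^{-\varepsilon}$;
\item either all $P\in\mathcal P$ are real ($\beta=1$), or $\mu'(Q)\le1-\varepsilon$ for every $Q$ ($\beta=2$).
\end{enumerate}
This is a version of the small-bias condition of Ref.~\cite{AS} that allows some slow modes.

Let $e_1<e_2<\cdots$ be the Airy$_\beta$ process~\cite{RRV}. It is the limit of $D^{2/3}(E_j+2)$ for a Gaussian matrix $W$ with density proportional to $\exp(-D\beta\Tr W^2/4)$. Let $w^\alpha_{jl}=\overline{w^\alpha_{lj}}$, $j<l$, be further independent standard Gaussians, real for $\beta=1$ and complex for $\beta=2$. We write $\tr=D^{-1}\Tr$.

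\begin{theorem}\label{thm}
For every $\varepsilon>0$ there is $\delta>0$ with the following property. Put $\sigma=D^{-1/3+\delta}$, let $z<E_1$ solve $\sigma\tr(H-z)^{-2}=1$, and set $E_*=z+\sigma^2/4$. Along any sequence of $\varepsilon$-mixing sets of class $\beta$ with $D\to\infty$,
\begin{equation}\label{eq:main}
\Big(D^{2/3}(E_j-E_*),\ D^{-1/3}g^{(j)}_{\alpha\alpha'}\Big)
\ \longrightarrow\
\Big(e_j,\ \sum_{l\ne j}\frac{w^\alpha_{jl}w^{\alpha'}_{lj}}{(e_j-e_l)^2}\Big)
\end{equation}
in distribution, jointly for any fixed finite set of indices $j,\alpha,\alpha'$.
\end{theorem}

The right side is also the limit for the Gaussian ensembles. The distributions computed in Refs.~\cite{First,Source} describe its second component for a level at $e_j=0$.

\begin{corollary}\label{cor}
For each fixed $\varepsilon>0$ and a suitable $\delta>0$, Eq.~\eqref{eq:main} holds in the following cases.

(a) The SYK model $H=\binom Nq^{-1/2}\sum_{|I|=q}i^{q/2}J_I\prod_{a\in I}\chi_a$, with $\{\chi_a,\chi_{a'}\}=2\delta_{aa'}$, restricted to a parity sector. Here $N,q$ are even and $\varepsilon N\le q<N/2$. The index is $\beta=2$ if $q\equiv2$ or $N\equiv2\pmod4$, and $\beta=1$ if $4\mid q$ and $8\mid N$. The remaining, symplectic, case is excluded.

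(b) All but a vanishing fraction of the sets of $m\ge D^\varepsilon$ nonidentity Pauli strings ($\beta=2$), or of real ones ($\beta=1$).
\end{corollary}

The random centering is necessary when $m\ll D^{4/3}$. Indeed, $E_1$ is $|J|/\sqrt m$ times an independent variable tending to $-2$, so $\mathbb P(E_1\in I)\le C\sqrt m\,|I|+o(1)$ for every interval $I$. For SYK this regime corresponds to $q/N$ below approximately $0.174$.

\section{Fidelity susceptibility at a fluctuating edge}
\label{sec:FS}

Since $H$ and $-H$ have the same law, we work at the upper edge, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Below, $V$ is an independent copy of $H$, $W$ is an independent Gaussian matrix as above, and $\kappa=2/\beta-1$. An event holds with overwhelming probability (w.o.p.) if it fails with probability $O(D^{-A})$ for every $A$. We write $X\prec\phi$, or $X=O_\prec(\phi)$, if $|X|\le D^\xi\phi$ w.o.p.\ for every $\xi>0$.

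\subsection{Running resolvent}

For $0<\tau\le1$, let $z_\tau>\lambda_1$ solve $\tau\tr(z_\tau-H)^{-2}=1$. Thus $1/\tau$ is the mean random-matrix susceptibility of a level placed at $z_\tau$. Such moving barriers are familiar from spectral sparsification~\cite{BSS}. Define
\begin{equation}
R=R_\tau=\tau^2(z_\tau-H)^{-1},\quad d=D\tau^3,\quad \av X=\frac{\Tr X}d,\quad r_k=\av{R^k},\quad \psi_0=-\frac1{2r_3}.
\end{equation}
The matrix $R$ is unchanged by a shift of $H$, and $r_2=1$. We call it \emph{regular} if $\|R\|\le10$ and $r_3\ge1/2$. Besides the operator norm we use the unnormalized Schatten norms $\|\cdot\|_p$ and $\hs X=\av{X^*X}^{1/2}$. On two tensor factors the latter is normalized by $d^2$.

Let $\partial_U$ be $\sqrt\tau$ times the derivative with respect to $H$ in direction $U$, and put $\hat U=\tau^{-3/2}U$. Differentiating $r_2=1$ gives
\begin{equation}\label{eq:Y}
Y_U:=\partial_UR=R(\hat U-\nu_U)R,\quad \nu_U=\frac{\av{R^3\hat U}}{r_3},\qquad
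\tau\frac{dR}{d\tau}=2R+\psi_0R^2,\quad \frac{dz_\tau}{d\tau}=-\tau\psi_0 .
\end{equation}
Other spectral parameters are described by
\begin{equation}
F=(1-\omega R)^{-1},\qquad G=RF=\tau^2(z_\tau-\tau^2\omega-H)^{-1},\qquad \psi(\omega)=\psi_0+\av{G-R}.
\end{equation}
They satisfy $F=1+\omega G$, $dG/d\omega=G^2$ and $\partial_UG=FY_UF=G(\hat U-\nu_U)G$.

Averages over $W$ follow from
\begin{equation}\label{eq:Wick}
\E\,\hat WX\hat W=\av X+\kappa X^T/d,\qquad \E\av{\hat WX}\hat W=(X+\kappa X^T)/d^2 .
\end{equation}
Let $\Delta_W=\E_W\partial_W^2$. For regular $R$, the identity $\Delta_Wr_2=0$ gives $\av R-\frac12\E\,\partial_W\nu_W=\psi_0+O(1/d)$. Hence
\begin{equation}\label{eq:harm}
\tfrac12\Delta_WG=\psi(\omega)G^2+O(1/d),\qquad
\tfrac12\Delta_WR=\tau\frac{dR}{d\tau}-2R+O(1/d).
\end{equation}
The first error is $1/d$ times a combination of $G^2$, $G^3$ and $R^3G^3$, with coefficients polynomial in $r_k$, $1/r_3$ and $1/d$. The second is its value at $\omega=0$.

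We compare these averages with those over the actual couplings. For $f$ quadratic in a direction $U$, put $\Eo f=\E f(V)-\E f(W)$, with $H$ fixed. Let $\mathcal E$ be the derivative in the radial direction $H$. Then $\cL=\frac12(\E_V\partial_V^2-\tau\mathcal E)$ is $\tau$ times the Ornstein--Uhlenbeck generator of the couplings. Set $\cD=2\cL-\Delta_W$ and define the \emph{defects}
\begin{equation}
T=\Eo Y\otimes Y,\qquad \cC[X]=\Eo YXY,\qquad \Sigma=\cC[1],\qquad Z=\cD R .
\end{equation}
The chain rule reads $\cD f(R)=f'[Z]+\Eo f''[Y,Y]$. In particular, $\av\Sigma=-\av{RZ}$. The matrix of the map $\cC$ is the partial transpose $\tilde T$ of $T$.

\begin{proposition}\label{prop}
Let $\mathcal P$ be $\varepsilon$-mixing, and let $\gamma=D^{-a}$ with $a=a(\varepsilon)>0$ sufficiently small. Fix an even integer $p$ such that $\Lambda:=D^{3/p}\le\gamma^{-1/2000}$, and put $\theta=\Lambda\sqrt\gamma$ and $\varrho=\Lambda^{-1/p}$. Uniformly over $\tau\le\gamma$ with $d\ge\Lambda^5$, the matrix $R_\tau$ is regular w.o.p., and
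\begin{equation}\label{eq:defects}
\begin{aligned}
\hs T&\prec\gamma,&\qquad \hs\Sigma+\varrho\hs Z&\prec\Lambda^3\gamma,\\
\|T\|_p+\|\tilde T\|_p&\prec\theta,& \|\Sigma\|_p+\varrho\|Z\|_p&\prec\Lambda\theta .
\end{aligned}
\end{equation}
If $d\ge8\Lambda^5$, then also $r_3-1\prec\theta+1/d$.
\end{proposition}

The essential feature is that the bounds~\eqref{eq:defects} do not deteriorate as the number $d$ of resolved levels decreases. For bounded $\omega$ they imply
\begin{equation}\label{eq:Dtrace}
\cD\av{G-R}=\av{(F^2-1)Z}+2\omega\av{F^2\cC[F]}\prec\theta(1+\|F\|)^3 .
\end{equation}
To see this, expand $F=1+\omega G$ and use $\av{\cC[X]}=\av{\Sigma X}$ and $\av\Sigma=-\av{RZ}$.

\subsection{Airy levels}

Take $\delta=6/p$, so that $d=\Lambda^6$ at scale $\sigma$. All defects are then $O_\prec(d^{-100})$. Put
\[
h=d^{-1/3},\qquad x_j=D^{2/3}(\lambda_j-z_\sigma+\sigma^2/4),\qquad \omega=\tfrac14-h^2w .
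\]
The function $\s(w)=-\psi(\omega)/h$ equals $\sum_j(x_j-w)^{-1}$ plus a real constant. Write
\[
\mathsf k(w,w')=\sum_j(x_j-w)^{-1}(x_j-w')^{-2}.
\]

We use the criterion of Bourgade and Huang~\cite[Theorem 1.12]{BH}. Suppose random functions $\s$ of this form have all moments finite. Suppose also that, for every $k\ge0$ and $\Psi=\prod_{i\le k}\s(w_i)$,
\begin{equation}\label{eq:loop}
\E\Big[\big(\s(w)^2-w+\kappa\s'(w)\big)\Psi+\frac2\beta\sum_i\mathsf k(w,w_i)\frac{\partial\Psi}{\partial\s(w_i)}\Big]
=o(1)\big(1+\E\max|\s|^{k+2}\big),
\end{equation}
locally uniformly off the real axis, with the maximum taken over $w,w_1,\dots,w_k$. Then, for rational $\beta$, the configuration $\{x_j\}$ converges vaguely in distribution to $\{-e_j\}$.

To verify Eq.~\eqref{eq:loop}, we apply Gaussian integration by parts,
\[
\E\big[2(\cL u)\Psi+\partial_Vu\,\partial_V\Psi\big]=0,
\]
to $u=-\Tr[\log(1-\omega R)+\omega R]=d\int_0^\omega\av{G-R}$. We allow $|w|,|w_i|\le h^{-2}$, with imaginary parts bounded away from zero. Then $\|F\|\lesssim h^{-2}$. By Eqs.~\eqref{eq:defects} and~\eqref{eq:Dtrace}, we may replace $2\cL u$ by $\Delta_Wu$, and $\E_V\partial_Vu\,\partial_V\s$ by its $W$-average, with errors $O_\prec(d^{-50})$.

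Since $\partial_Wu=d\av{(G-R-\omega R^2)(\hat W-\nu_W)}$, Eq.~\eqref{eq:Wick} gives
\[
\Delta_Wu=d(\psi^2-\psi_0^2-2\omega\psi_0)+\kappa\psi'+O\big(1+|\psi|+\av{|G|^2}/d\big).
\]
Here $\psi_0=-\frac12+O_\prec(1/d)$ and $\av{|G|^2}=\im\s/(h\im w)$.

For the gradient term, $\partial_Wu=d\av{(G+K)\hat W}$ and $\partial_W\psi=\av{(G^2+K')\hat W}$. The matrices $K,K'$ are polynomials in $R$ without constant term, with coefficients $O(1+|\psi|)$ and $O(1+\av{|G|^2})$, respectively. Also $\av{R^kG}=O(1+|\psi|)$ for $k\ge1$. We obtain
\begin{align}
h\Delta_Wu&=\s^2-w+\kappa\s'+O_\prec\big(h(1+h|\s|)\big),\\
h\,\E_W\partial_Wu\,\partial_W\s(w')&=\tfrac2\beta\mathsf k(w,w')+O\big(h^2(1+h|\s(w)|)(h+|\im\s(w')|)\big).
\end{align}
This proves Eq.~\eqref{eq:loop}.

Two further choices of $\Psi$, in the spirit of Ref.~\cite{BMP}, give tail bounds. First take $w=y+i$ with $y_0\le y\le h^{-2}/4$, and put $\mathsf p=\s^2-w$ and $\Psi=\mathsf p\bar{\mathsf p}^2$. We have
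\[
\im\s\lesssim(1+|\mathsf p|)/\sqrt y,\qquad |\s|\lesssim\sqrt y+|\mathsf p|/\sqrt y,\qquad |\s|\lesssim h^{-3},
\]
the last on the regular event. The integration-by-parts identity gives
\[
\E|\mathsf p|^4\lesssim1+\E\big[(\im\s+1+|\mathsf p|^{1/2})|\mathsf p|^3+|\s|(h+\im\s)|\mathsf p|^2\big].
\]
For a large constant $y_0$, Young's inequality yields $\E|\mathsf p|^4\lesssim1$. A point $x_j\in[y,y+1]$ forces $\im\s\ge1/2$, and hence $|\mathsf p|\gtrsim\sqrt y$. Since $x_1<h^{-2}/4$ always, $\mathbb P(x_1>y)\lesssim1/y$. Vague convergence therefore implies convergence of the ordered points.

Next take $w=iy$ with fixed $y\ge1$, and $\Psi=\bar\s^2$. This gives $\limsup_D\E|\s(iy)|^4\lesssim y^2$, so
\begin{equation}\label{eq:tail}
\limsup_{D\to\infty}\E\sum_j(x_j^2+y^2)^{-1}\lesssim y^{-1/2}.
\end{equation}

\subsection{State geometry}

Let $\rho_j$ be the eigenvalues of $R$, so that $\rho_j\to4$ for fixed $j$. In the eigenbasis of $H$,
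\[
\sqrt D\,V_{jl}=\frac{\sqrt d\,(Y_V)_{jl}}{\rho_j\rho_l},\qquad j\ne l.
\]
Given $H$, these entries are jointly Gaussian. For bounded indices their covariances differ from those of $\sqrt D\,W_{jl}$ by $O(d\|T\|)=o(1)$. This proves Eq.~\eqref{eq:main} with the sums cut off at any fixed $l_0$.

The conditional mean of the omitted part of $D^{-1/3}g^{(j)}_{\alpha\alpha}$ is
\[
\sum_{l>l_0}(x_j-x_l)^{-2}+\frac d{\rho_j^2}\,\cC[K]_{jj},\qquad
K=\sum_{l>l_0}\frac{h^4|l\rangle\langle l|}{(1-\rho_l/\rho_j)^2}.
\]
If $x_j-x_{l_0}\ge1$, then $\hs{K-h^4}\lesssim1$, and the second term is $o(1)$ by Eq.~\eqref{eq:defects}. The first is small in probability for large $l_0$, by Eq.~\eqref{eq:tail}. The Cauchy--Schwarz inequality handles $\alpha\ne\alpha'$. This proves Theorem~\ref{thm}.

\subsection{SYK and random Pauli strings}

In the Jordan--Wigner representation, a set $O$ of $N/2$ Majoranas is antisymmetric and the others are symmetric. A real Clifford transformation identifies a parity sector with $N/2-1$ qubits. Its Pauli strings are, up to phases, the even monomials $\chi_S$, with $S$ and its complement identified. Let $\mathsf c(S)$ be the mean of $(-1)^{|I\cap S|}$ over $|I|=q$. Then
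\[
\mu(\chi_S)=\mathsf c(S),\qquad \mu'(\chi_S)=(-1)^{q/2}\mathsf c(S\triangle O).
\]

Choose $k=\min(|S|,N-|S|,\lfloor q/4\rfloor)$ disjoint pairs, each with exactly one element in $S$. If $I$ splits a pair, exchanging the elements of the first such pair reverses the sign. When the pairs are revealed in turn, each is split with conditional probability at least $\varepsilon/4$. Thus $|\mathsf c(S)|\le(1-\varepsilon/4)^k$. Since $m\ge2^{\varepsilon N}$, conditions 1 and 2 hold with a sufficiently small mixing parameter.

If $N\equiv2\pmod4$, then $|S\triangle O|$ is odd, so the same bound gives condition 3 with $\beta=2$. If $q\equiv2\pmod4$, the only value of $\mu'$ that the bound does not control is $-1$, and condition 3 holds again. If $4\mid q$ and $8\mid N$, then $Q_0=\chi_O$ is symmetric and $P^T=Q_0PQ_0$ for all $P\in\mathcal P$. Conjugation by $(1+iQ_0)/\sqrt2$ makes all these strings real.

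For a uniformly chosen set of strings, the means of $\mu$ and $\mu'$ are $O(1/D)$, apart from $\mu(1)$ and, in the real case, $\mu'(1)$. Hoeffding's inequality and a union bound show that the set is $\varepsilon/3$-mixing w.o.p. This proves Corollary~\ref{cor}.

\section{Conclusion}
\label{sec:Conclusion}

For mixing Pauli Hamiltonians with at least $D^\varepsilon$ Gaussian couplings, collective fluctuations enter the limiting statistics of the lowest states only through the edge position $E_*$. The gaps, the $D^{1/3}$ susceptibility scale and the joint law of the geometric tensors are those of the Gaussian ensemble with the same symmetry. Rigid first levels therefore do not require a number of parameters comparable to $D$.

The proof uses a bounded number of steps, each gaining a small power of $D$. It does not reach fixed $q$, or a number of couplings polynomial in $\log D$. We have also not treated the symplectic class.

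\appendix

\section{Analytic tools}
\label{app:tools}

Since $\|(z_\tau-H)^{-1}\|\le(D/\tau)^{1/2}$ and $r_3\ge\tau^{3/2}$, the matrix $R$ and its derivatives of fixed order have polynomial bounds. So does $F$ at the nonreal arguments used below. Estimates with $\prec$ therefore survive conditional expectation and time integration. By a net argument, they hold simultaneously in $\tau$ and $\omega$.

\emph{Shifted points.} A point $cH+\sqrt\tau\sum_jy_jV_j$, with bounded $y_j$ and $c=1+O(\tau)$, equals $c'H'$ for a copy $H'$ of $H$. Each $V_j$ is a Gaussian direction independent of $H'$, plus $O(\sqrt\tau)H'$. Moreover,
\[
R_\tau(cH)=c^3R_{\tau/c^2}(H),\qquad \mathcal ER=-R+R^2/r_3 .
\]
Estimates valid in a neighborhood of the scale $\tau$ thus apply at these points.

\emph{Interpolation.} Suppose $f\prec\phi$ on a unit interval, where $\phi\ge D^{-C}$, and $f^{(k)}\prec D^C$ with $C$ independent of $k$. Then $f^{(k)}\prec\phi$ for every fixed $k$. This follows from a finite-difference formula of high order with mesh $D^{-\xi}$. If $f$ is holomorphic and $O_\prec(D^C)$ in a fixed neighborhood, Taylor's formula extends the bounds to distance $D^{-c}$ from the interval. We use this principle after rescaling the variable.

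\begin{lemma}\label{lem:cov}
Assume regularity and Eq.~\eqref{eq:defects}. The covariance operator of $Y_V$ in the hs inner product has trace $O_\prec(1)$ and norm $O_\prec(\gamma+d^{-2})$. The map $\cC$ has norm $O_\prec(\min(\theta,d\gamma))$ for $\hs\cdot$ and $O_\prec(\varrho^2)$ for $\|\cdot\|_p$. If $\hs K\le1$, then
\begin{equation}\label{eq:cov}
\hs{\Eo\av{KY}Y}\prec\gamma,\qquad \|\Eo\av{KY}Y\|\prec\sqrt\gamma,\qquad \|d^{-1}\Tr_1T^2\|\prec\gamma .
\end{equation}
The last bound holds for either partial trace, and also for $\tilde T$.
\end{lemma}

\begin{proof}
By Eq.~\eqref{eq:Wick}, the covariance of $Y_W$ has norm $O(d^{-2})$. The difference of the two covariances has Hilbert--Schmidt norm $\hs T$. Also $\E Y_V^2=\E Y_W^2+\Sigma$ has norm and normalized trace $O_\prec(1)$. Thus $\cC$ is bounded for the operator norm, and $\|\tilde T\|\prec\min(\theta,d\gamma)$. Riesz--Thorin interpolation gives the bound $\theta^{2/p}\le\varrho^2$.

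The first estimate in Eq.~\eqref{eq:cov} is immediate. Note that $d^{-1}\Tr_1T^2=\Eo\Eo\av{YY'}YY'$. If $\gamma\ge d^{-2}$, the other two follow from the Cauchy--Schwarz inequality and the covariance bound. Otherwise use $\|X\|\le\sqrt d\hs X$ for the second. For the third, the matrix is positive with trace $d\hs T^2$.
\end{proof}

\begin{lemma}\label{lem:smooth}
Suppose that, for $\tau\in[\tau_0,1]$, $R_\tau$ is regular w.o.p.\ and $\|\E Y_V^2\|+\av{\E Y_V^2}\prec1$. For $\tau\ge2\tau_0$, every fixed product of derivatives $\partial_{V_j}$ and $\mathcal E$ applied to $R_\tau$ is $O_\prec(1)$ in the norm $\|\cdot\|+\hs\cdot$.
\end{lemma}

\begin{proof}
Let $f_\tau(y)=R_\tau(H+yV)$. The noncommutative Khintchine inequality at shifted points bounds $f_\tau'$ by $D^\xi\tau^{-1/2}$ for real $|y|\le\sqrt\tau$, w.o.p. Let $\Omega$ be the filled ellipse with foci $\pm1$ and major semiaxis $2$. We claim that $f_\tau$ is holomorphic in $D^{-2\xi}\sqrt\tau\,\Omega$, with derivative at most $KD^\xi\tau^{-1/2}$ for a large constant $K$. For $\tau\ge1/2$ this follows from the implicit function theorem.

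Now $R_{\tau/2}=\frac14R_\tau(1-\omega R_\tau)^{-1}$, where $\omega$ is fixed by $r_2(\tau/2)=1$. At $y=0$, the inverse equals $1+4\omega R_{\tau/2}$ with $0<\omega\le2$, and the $\omega$-derivative of the constraint is $8r_3(\tau/2)\ge4$. Hence $R_\tau\mapsto R_{\tau/2}$ is holomorphic and Lipschitz on a ball of constant radius, with absolute constants.

It follows that $f'_{\tau/2}$ is bounded by $CKD^\xi\tau^{-1/2}$ on the old ellipse, and by $2D^\xi\tau^{-1/2}$ on its focal segment. The new ellipse lies in a smaller confocal one. Hadamard's three-circles theorem, after the Joukowski map, replaces $CK$ there by $(CK)^c2^{1-c}$ with an absolute $c<1$. This is at most $K$ for large $K$, which proves the claim. Cauchy's estimate, polarization and the formula for $\mathcal ER$ finish the proof.
\end{proof}

\begin{lemma}\label{lem:chaos}
Let the matrix $X$ be multilinear in a fixed number of independent Gaussian directions $V_j$, $j\in J$. Let $\E_I$ average over those with $j\in I$. If $\|\E_IX^*X\|+\|\E_IXX^*\|\prec\phi^2$ whenever $|I|\ge|J|/2$, then $\|X\|\prec\phi$.
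\end{lemma}

\begin{proof}
For $I\subset J$, arrange the matrix coefficients of $X$ in a block matrix $X_I$, with the indices in $I$ labeling rows and the others labeling columns. The iterated Khintchine inequality~\cite{HP} states that $\|X\|\prec\max_I\|X_I\|$. The Minkowski and Cauchy--Schwarz inequalities give $\|X_I\|^2\le\E_{I^c}\|\E_IX^*X\|$. Apply this to $X_I$ or its adjoint.
\end{proof}

\begin{lemma}\label{lem:out}
Let $M=R_\tau$, or let $M=H$ with $\tau=1$. Fix $\zeta=\rho_0+i\eta_0$ with $1/D\le\eta_0\le1$, and put
\[
\mathcal V=\cL M+\E_V\,\partial_VM(\zeta-M)^{-1}\partial_VM .
\]
Suppose that, w.o.p., every eigenvector $|i\rangle$ of $M$ with $|\rho_i-\rho_0|\le2\eta_0$ satisfies $\re\mathcal V_{ii}+(\log D)^3|\im\mathcal V_{ii}|\le-1/D$. Then $|\lambda_{\max}(M)-\rho_0|>\eta_0/\log^2D$ w.o.p.
\end{lemma}

\begin{proof}
Let $k=\log^2D/\eta_0$ and $u=\Tr e^{k(M-\rho_0)}$. Second-order perturbation theory gives
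\[
\cL u\le k\sum_ie^{k(\rho_i-\rho_0)}\Big[(\cL M)_{ii}+\sum_j\E_V|(\partial_VM)_{ij}|^2f(\rho_i-\rho_j)\Big],
\]
where $f(v)=\min(k,1/v)$ for $v\ge0$ and $f(v)=0$ otherwise. Suppose $|\lambda_{\max}-\rho_0|\le\eta_0$. Indices with $\rho_i<\rho_0-2\eta_0$ contribute negligibly. For the others,
\[
f(\rho_i-\rho_j)\le\re(\zeta-\rho_j)^{-1}+Ck\eta_0\,|\im(\zeta-\rho_j)^{-1}| .
\]
So $\cL u\le-ku/(2D)$ w.o.p.\ on this event.

Stationarity and concavity of $u/(1+u)$ give $\E[(1+u)^{-2}\cL u]\ge0$. The weight $u/(1+u)^2$ is smaller than every power of $D$ when $|\lambda_{\max}-\rho_0|>\eta_0$. It is at least $c/D$ when $|\lambda_{\max}-\rho_0|\le1/k$. The latter event must therefore have negligible probability.
\end{proof}

\section{Initial scales}
\label{app:base}

We prove Proposition~\ref{prop} for $\tau\in[\gamma^2,\gamma]$, and the hypotheses of Lemma~\ref{lem:smooth} on $[\gamma^2,1]$. In this appendix, $c,C$ may depend on $\varepsilon$. Let $\cG=(z-H)^{-1}$ with $\eta=|\im z|\le1$. Put $\cS_0[X]=\E VXV$, $\cS^\circ[X]=\cS_0[X]-\tr X$ and $n_0=m^{1/10}$. We first show that
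\begin{equation}\label{eq:base}
\|\cS^\circ[\cG]\|\prec D^{-c}\eta^{-C}.
\end{equation}

Pisier's inequality~\cite{Pisier} bounds every $L^k$ norm of a Banach-valued $f-\E f$ by $\pi/2$ times that of its derivative in an independent Gaussian direction. Iterate it $s=\lceil4/\varepsilon\rceil$ times. It remains to bound the expected derivatives of order $k<s$ and the derivative of order $s$.

The law of $H$ is invariant under Pauli conjugation. Thus $\E\cG$ is scalar, and the expected derivative in $J_{P_1},\dots,J_{P_k}$ is $O(m^{-k/2}\eta^{-k-1})$ times $P_1\cdots P_k$. For $k\ge1$, the mean of $\mu(P_1\cdots P_k)^2$ is at most $D^{-2\varepsilon}+n_0/m$. Each block matrix in the proof of Lemma~\ref{lem:chaos} is bounded by the root of the sum of its squared block norms. These terms therefore obey Eq.~\eqref{eq:base}.

The top derivative is a sum of words $X=\cG V_1\cG\cdots V_s\cG$. The covariance of the entries of $X$ under $\E_I$ is the Choi matrix of $K\mapsto\E_IXKX^*$. This map alternates $|I|$ copies of $\cS_0$ with conjugations of norm $O_\prec(\eta^{-C})$. Split $\cS_0$ into its slow and fast Pauli modes, and expand up to the first slow factor. For $|I|\ge s/2$, the all-fast term has Choi norm $O_\prec(D^{1-\varepsilon s/2}\eta^{-C})$.

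Every other term is a sum of at most $n_0$ maps $K\mapsto K_1\tr(K_2K)$, with Choi matrices $K_1\otimes K_2^T/D$. Here $\|K_1\|\prec\eta^{-C}$. The fast part does not increase $\tr K^*K$, and it increases $\|K\|$ by at most $n_0(\tr K^*K)^{1/2}$. Hence $\|K_2\|\prec n_0\eta^{-C}$.

The covariance of $X$ is thus $O_\prec(n_0^2\eta^{-C})$ times that of a matrix $X_0$ with independent complex entries of variance $1/D$. Parseval's identity gives
\[
\E\,\cS^\circ[X_0]^*\cS^\circ[X_0]=D^{-2}\sum_{Q\ne1}\mu(Q)^2\le1/m .
\]
Lemma~\ref{lem:chaos} now proves Eq.~\eqref{eq:base}.

Integration by parts gives $z\E\tr\cG=1+\E\tr(\cG\cS_0[\cG])$. Orthogonality of the strings and Gaussian concentration give $\tr\cG-\E\tr\cG\prec m^{-1/2}\eta^{-2}$. Therefore $\tr\cG=\mathsf g(z)+O_\prec(D^{-c}\eta^{-C})$, where $\mathsf g=(z-\sqrt{z^2-4})/2$. In Lemma~\ref{lem:out} with $M=H$, we find
\[
\mathcal V_{ii}=-\tfrac12\sqrt{\zeta^2-4}+O_\prec(\eta_0+D^{-c}\eta_0^{-C}).
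\]
Since $\|H\|\prec1$, a union bound yields $\lambda_1\le2+D^{-c}$ w.o.p.

By continuity, the estimates now extend to real $z\ge2+D^{-c}$, with a smaller $c$. For small $a$ and $\tau\in[\gamma^2,1]$, we obtain $z_\tau=(2+\tau)/\sqrt{1+\tau}$ and $r_3=(1+\tau)^{3/2}$, up to $O_\prec(\tau^{-C}D^{-c})$. In particular, $R_\tau$ is regular.

In Eq.~\eqref{eq:Y}, terms containing $\nu_U$ contribute $O(\tau^{-C}m^{-1/2})$ to the defects. Together with Eq.~\eqref{eq:base}, this gives $\|\Sigma\|+\hs T\prec\tau^{-C}D^{-c}$. The same bound holds for $Z+\tau\mathcal ER$, whose coefficient of $R^2$ is fixed by $\av{RZ}=-\av\Sigma$.

It remains to bound $T$ and $\tilde T$. In the Pauli basis, $\E V\otimes V^T$ and $\E V\otimes V$ are diagonal, with entries $\mu$ and $\mu'$. The $W$-average removes the mode with eigenvalue one, up to $O(1/D)$, and fast modes contribute $O(\tau^{-C}D^{-\varepsilon})$. The slow part is bounded by the norm of the Gram matrix
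\[
\tau^5\tr\big(Q\cG^2Q'(\cG^\sharp)^2\big),
\]
indexed by the remaining slow strings, where $\cG^\sharp$ is $\cG$ or $\cG^T$. Before forming this matrix we replace $\cG(z_\tau)$ by a deterministic smooth function of $H$, at cost $\tau^{-C}D^{-c}$. The off-diagonal entries are then centered by Pauli invariance, and all entries fluctuate by $O_\prec(\tau^{-C}m^{-1/2})$.

For the diagonal, put $\tilde\cG=Q\cG^\sharp Q$ and $f=\E\tr\cG(z_1)\tilde\cG(z_2)$. Let $\mu^\sharp$ be the corresponding function $\mu$ or $\mu'$. Integration by parts gives
\[
z_1f=\E\tr\tilde\cG+\E\tr(\cS_0[\cG]\cG\tilde\cG)+\E\tr(\cG\tilde\cG\,\tilde\cS[\tilde\cG]),\qquad \tilde\cS[Q']=\mu^\sharp(QQ')Q' .
\]
The nonidentity Pauli coefficients of $\tilde\cG$ are centered and concentrated. Splitting again into slow and fast modes, we may replace $\tilde\cS[\tilde\cG]$ by $\mu^\sharp(Q)\mathsf g(z_2)$. Hence
\[
f=\frac{\mathsf g(z_1)\mathsf g(z_2)}{1-\mu^\sharp(Q)\mathsf g(z_1)\mathsf g(z_2)}+O(\tau^{-C}D^{-c})
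\]
near $z_\tau$, with the resolvents cut off as above. Since $\mu^\sharp(Q)\le1-\varepsilon$, the mixed derivative in $z_1,z_2$ is $O(\tau^{-2})$. We conclude that $\|T\|+\|\tilde T\|\prec\tau^3+\tau^{-C}D^{-c}$. For small $a$, all bounds~\eqref{eq:defects} follow on $[\gamma^2,\gamma]$.

\section{Induction over scales}
\label{app:step}

Here exponents $C$ are absolute, and $C_0$ is a sufficiently large absolute constant. Choose, in order, an integer $L$, a positive power $B$ of $D$, an integer $s$, and a positive power $b$ of $D$, such that
\[
\theta^L\le D^{-3},\qquad B^{C_0L}\le\varrho^{-1},\qquad B^{-s}\le D^{-C_0},\qquad b^{C_0s}\le B .
\]
Assume regularity and Eq.~\eqref{eq:defects} on $[\tau_0,\gamma]$, with $\tau_0\le\gamma^2$. We extend them to $[\tau_0/b,\tau_0]$, as long as $D\tau^3\ge\Lambda^5$. A bounded number of such steps proves Proposition~\ref{prop}.

In this appendix $\sigma=B\tau_0$ and $M=R_\sigma$. Unlabeled quantities refer to scale $\sigma$. We treat two norms together, writing $\phi=\Lambda^3\gamma$ for $\hs\cdot$ and $\phi=\Lambda\theta$ for $\|\cdot\|_p$. Set
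\[
t=4/B,\qquad x_0=t/(100b),\qquad \omega_x=(1-x^2)/4,\qquad G_x=G(\omega_x),
\]
and let $\Gamma$ be the segment $\im x=t/b^2$, $x_0\le\re x\le1/2$.

For $\tau=x\sigma$ we have $R_\tau=x^2G(\omega)$, with $\omega=\omega(\tau)=(z_\sigma-z_\tau)/\sigma^2$. Put $\hat F=R_\tau M^{-1}=x^2+\omega R_\tau$. Let $\Pi X=X-\av{R_\tau X}R_\tau^2/r_3$, with traces at scale $\tau$. The first derivative at scale $\tau$ is $\Phi Y:=\Pi(x^{-3/2}\hat FY\hat F)$. If $R_\tau$ is regular and $B^{-2}\le x\le1$, the chain rule gives
\begin{equation}\label{eq:chain}
\begin{gathered}
T_\tau=(\Phi\otimes\Phi)T\doteq x^{-3}\hat F^{\otimes2}T\hat F^{\otimes2},\qquad
\Sigma_\tau\doteq x\hat F\cC[F^2]\hat F,\\
Z_\tau\doteq x^{-1}\hat F\big(Z+2\omega\cC[F]\big)\hat F+c_\tau R_\tau^2,
\end{gathered}
\end{equation}
with a scalar $c_\tau$. The sign $\doteq$ omits terms in which a factor $Y$ stands inside a trace. By Eq.~\eqref{eq:cov}, they are $O_\prec(B^C\gamma)$ in hs norm and $O_\prec(B^CD^{-1/p}\theta)$ in Schatten norm.

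\subsection{Scalar quantities}

For $\tau\in[2\tau_0,\gamma]$, Lemma~\ref{lem:cov} gives $\partial_Vr_3\prec\theta+1/d$, also at shifted points. By interpolation, all higher $\partial_V$-derivatives and $\cL r_3$ obey the same bound. Moreover,
\[
\cD r_3=3\av{R^2Z}+6\av{R\Sigma}\prec\theta,\qquad
\tau\frac{dr_3}{d\tau}=3r_3+3\psi_0r_4=\tfrac12\Delta_Wr_3+O(1/d).
\]
Integration from $\tau=\gamma$ proves the assertion on $r_3$ in Proposition~\ref{prop}. By Eq.~\eqref{eq:Y}, $\omega(x\sigma)=\omega_x+O_\prec(B^C(\theta+1/d))$ for $x\ge t/2$.

Apply the same argument to $\av{G-M}$ on the ray from $0$ to $\omega_x$, $x\in\Gamma$, where $\|F\|\le B^C$. Equations~\eqref{eq:harm} and~\eqref{eq:Dtrace} give $\psi\psi'-\psi_0\prec B^C(\theta+1/d)$. Integrating, and choosing the root by continuity, yields
\begin{equation}\label{eq:local}
\psi(\omega_x)=-x/2+O_\prec\big(B^C(\theta+1/d)\big).
\end{equation}

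We also need the derivative bound
\begin{equation}\label{eq:Fder}
t^{k/2}\|\partial_{V_1}\cdots\partial_{V_k}F(\omega_x)\|\prec B^Cb^{Ck},\qquad x\in\Gamma,\ \re x\le t .
\end{equation}
To obtain it, write $G_x=t^{-2}R_{t\sigma}(1-\zeta R_{t\sigma})^{-1}$ with $\zeta=(\omega_x-\omega(t\sigma))/t^2$. Here $|\zeta|\lesssim1$ and $|\im\zeta|\gtrsim b^{-3}$. Derivatives of $\zeta$ at scale $t\sigma$ are $O_\prec(1)$, by Eq.~\eqref{eq:Y} and the estimates on $r_3$. Lemma~\ref{lem:smooth} at that scale gives Eq.~\eqref{eq:Fder}.

\subsection{Filtering the couplings}

The next lemma supplies the main gain. A high derivative of the resolvent is spread over all matrix entries, although it uses only the $m$ given directions. The defect $\cC$ is small on such a matrix.

\begin{lemma}\label{lem:filter}
Let $\mathcal Q=\prod_{j=0}^{s-1}(1-e^{j\sigma t/2}e^{t\cL})$. For $x\in\Gamma$ with $\re x\le t$, we have $\cC[\mathcal QG_x]\prec\varrho\phi$ in both norms.
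\end{lemma}

\begin{proof}
Write $\cos\vartheta=e^{-\sigma t/2}$. As in Ref.~\cite{Pisier}, express $1-e^{t\cL}$ as an integral of a derivative along $H\cos y+V\sin y$, $0\le y\le\vartheta$. The point and its velocity are independent copies of $H$. Commuting a derivative through $e^{t\cL}$ produces a factor $\cos\vartheta$. After $s$ repetitions, $\mathcal QG_x(H)$ is a bounded multiple of an average of conditional expectations, given $H$, of
\[
X=t^{s/2}\partial_{V_1}\cdots\partial_{V_s}G_x(H').
\]
Here $H',V_1,\dots,V_s$ are independent, and $H=cH'+\sum_j\epsilon_jV_j$ with $|\epsilon_j|\le\vartheta$. It suffices to bound $\cC_H[X]$, where the subscript denotes the point of evaluation.

Expand $\cC_H$ in mixed finite differences with respect to the summands $\epsilon_jV_j$. By Lemma~\ref{lem:smooth}, differences involving more than $s/2$ summands are $O_\prec(D^Ct^{s/4})$. They are negligible by Eq.~\eqref{eq:Fder}. The rest is a bounded sum of maps $\cC$ at shifted points, each independent of at least $s/2$ directions.

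We claim that, for $|I|\ge s/4$ and simultaneously for all $K$,
\begin{equation}\label{eq:iso}
\E_I|\Tr KX|^2\prec B^{CL}d^{-1}\Tr K^*K .
\end{equation}
Use the identity $\partial_IF=\omega\sum_{\emptyset\ne I_1\subset I}F(\partial_{I_1}M)\partial_{I\setminus I_1}F$ repeatedly, stopping after $L$ factors of $M$. Then distribute the derivatives outside $I$ by Leibniz's rule. In a term that ends earlier, all derivatives in $I$ fall on copies of $M$. Such a term is $O_\prec(t^{s/8}B^{CL})$ and is negligible.

In every other term, select one direction in $I$ from each of the $L$ factors, and condition on all other directions. Replace the remaining derivatives of these factors by high-order finite differences with mesh $D^{-\xi}$. Up to an arbitrarily small power of $D$ and a negligible error, we are left with words
\[
X'=K_0Y^{(1)}K_1\cdots Y^{(L)}K_L,\qquad \prod_i\|K_i\|\prec B^{CL}.
\]
Each $Y^{(i)}$ is a first derivative of $M$ at a fixed shifted point, in its own independent direction.

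The covariance of $X'$ is the Choi matrix of $K\mapsto\E X'KX'^*$. Split each map $K\mapsto\E Y^{(i)}KY^{(i)}$ into its $W$-average and $\cC$. The term with $L$ factors $\cC$ has Choi norm $O_\prec(D\theta^LB^{CL})$. Each $W$-average is dominated, as a completely positive map, by $K\mapsto(C/d)\Tr K$. All other factors are differences of completely positive maps which, like their adjoints, are bounded on the identity. So every term containing a $W$-average has Choi norm $O_\prec(B^{CL}/d)$. This proves Eq.~\eqref{eq:iso}.

Equation~\eqref{eq:iso} compares $X$ with a matrix of independent entries of variance $1/d$. Consequently $\E_I\cC[X]^*\cC[X]$ and $\E_I\cC[X]\cC[X]^*$ are dominated by $O_\prec(B^{CL})\,d^{-1}\Tr_1T^2$. Gaussian hypercontractivity gives $\hs{\cC[X]}\prec B^{CL}\gamma$. Lemma~\ref{lem:chaos} and Eq.~\eqref{eq:cov} give $\|\cC[X]\|_p\prec D^{1/p}B^{CL}\sqrt\gamma$. Both bounds are at most $\varrho\phi$.
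\end{proof}

\subsection{Extension to the new scales}

At the known scales, Eq.~\eqref{eq:chain} gives $\cC[F^2]\prec B^C\phi$ for $0\le\omega\le\omega(2\tau_0)$. Since $F^2=d(\omega F)/d\omega$, integration and interpolation give
\begin{equation}\label{eq:crude}
\cC[G_x]\prec B^C\phi
\end{equation}
for $x\in\Gamma$ with $\re x\ge t$. We extend this to all of $\Gamma$.

Let $\phi'$ be any bound already known there. By Eqs.~\eqref{eq:harm} and~\eqref{eq:local},
\[
\Big(\cL-\frac d{dx}\Big)G_x=\tfrac12F\big(Z+2\omega\cC[F]\big)F+\mathsf e,\qquad \|\mathsf e\|+\hs{\mathsf e}\prec B^C(\theta+1/d).
\]
Apply $e^{u\cL}$ and then $\cC$. By Lemma~\ref{lem:cov}, the first term contributes $B^C\varrho^2(\phi/\varrho+\phi')$. The term $\mathsf e$ contributes $B^C(\theta^2+\gamma)$ in hs norm. In operator norm it contributes $B^C\theta$: use the direct bound if $d\ge1/\theta$, and the hs bound otherwise. Duhamel's formula therefore gives
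\begin{equation}\label{eq:Duh}
\cC[e^{u\cL}G_x-G_{x+u}]\prec B^C(\varrho\phi+\varrho^2\phi'),\qquad x,\,x+u\in\Gamma,\ u\ge0 .
\end{equation}
Write $\mathcal Q=1-\sum_{j=1}^sc_je^{jt\cL}$, with bounded $c_j$. Lemma~\ref{lem:filter} yields
\begin{equation}\label{eq:extra}
\cC[G_x]=\sum_{j=1}^sc_j\,\cC[G_{x+jt}]+O_\prec\big(B^C(\varrho\phi+\varrho^2\phi')\big),\qquad \re x\le t .
\end{equation}
The sum involves only known scales. Thus $\phi'$ can be replaced by $B^C(\phi+\varrho^2\phi')$. Starting from a polynomial bound, finitely many iterations prove Eq.~\eqref{eq:crude} on $\Gamma$. The errors in Eqs.~\eqref{eq:Duh} and~\eqref{eq:extra} are then $O_\prec(B^C\varrho\phi)$.

Now use Lemma~\ref{lem:out} with $\zeta=1/\omega_x$, $x\in\Gamma$. We have
\[
\mathcal V=-\tfrac x2M^2+O_\prec\big(B^C(\Lambda\theta/\varrho+1/d)\big),\qquad \re x\ge\tfrac b{100}\im x .
\]
Since $\|M\|<1/\omega(2\tau_0)$, a union bound gives $\|M\|\le1/\omega_{2x_0}$ w.o.p. By interpolation, Eqs.~\eqref{eq:local}, \eqref{eq:crude} and~\eqref{eq:extra} extend to real $x\ge4x_0$. Their $x$-derivatives cost only further factors $B^C$.

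For $\tau=x\sigma\ge\tau_0/b$, we have $x\ge25x_0$. The defining equation is $\psi'(\omega(\tau))=1/x$, and $r_3(\tau)=x^3\psi''/2$. Equation~\eqref{eq:local} thus gives $r_3(\tau)=1+o(1)$ and $\|R_\tau\|\le5$. This proves regularity. Equation~\eqref{eq:chain} now gives Eq.~\eqref{eq:defects} at the new scales, up to factors $B^C$. It remains to remove these factors.

For that purpose we need a two-point estimate. Let $H'$ be obtained from $H$ by the transition $e^{u\cL}$, with $u\le1/4$. Then, for $\tau\in[\tau_0/b,\sigma/8]$,
\begin{equation}\label{eq:two}
\hs{\cC_H[R_\tau(H')^j]}\prec B^C\varrho\min(\theta,d\gamma),\qquad j=2,3,4 .
\end{equation}
By interpolation it suffices to treat $G_x(H')$ with $x\in\Gamma$, $\re x\le1/4$. Its conditional mean contributes $B^C\Lambda^3\gamma$, by Eq.~\eqref{eq:Duh}. Pisier's inequality reduces the fluctuation to $\cC_H[\partial_VG_x(H')]$. The covariance $\mathsf K$ of this derivative has trace $O_\prec(B^C)$ and norm $O_\prec(B^C\Lambda^{-2})$. Finally,
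\[
\Tr(\tilde T^2\mathsf K)\le\min\big(d^2\hs T^2\|\mathsf K\|,\ \|\tilde T\|_p^2\|\mathsf K\|^{2/p}(\Tr\mathsf K)^{1-2/p}\big),
\]
which proves Eq.~\eqref{eq:two}.

\subsection{Transport of the defects}

\begin{lemma}\label{lem:transport}
Let $\sigma'\in[2\tau_0,\sigma]$ and $\tau\in[\tau_0/b,\sigma']$. Define $x,\hat F,\Phi$ with $\sigma'$ in place of $\sigma$, and take the following hs norms at scale $\tau$.

(i) If $X$ is $\Sigma_{\sigma'}$ or $Z_{\sigma'}$, then $\Phi X$ and $\hat FX\hat F$ obey the hs bound assigned to $X$ in Eq.~\eqref{eq:defects}.

(ii) For $\sigma'=\sigma$,
\[
\hs{(\Phi\otimes\Phi)T}\prec\gamma,\qquad \|\hat FZ\hat F\|_p\prec x^3\Lambda\theta/\varrho,\qquad \|\hat F^{\otimes2}T\hat F^{\otimes2}\|_p\prec x^6\theta .
\]
The last bound also holds for the partial transpose.
\end{lemma}

\begin{proof}
We combine the method of characteristics (see Ref.~\cite{CEHK} and its references) with a reverse heat flow~\cite{EPRSY}.

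\emph{Freezing the defect.} Fix $\xi>0$ and put $\tau_1=D^{-\xi}\sigma'$. We may lose $D^{C\xi}$, so assume $\tau<\tau_1$. Let $\mathsf P$ be the Ornstein--Uhlenbeck transition over time $\tau_1-\tau$. For each defect $X$, Lemma~\ref{lem:smooth} gives $(1-\mathsf P)^kX\prec D^{C-k\xi}$. For large fixed $k$ we therefore have, up to a negligible error,
\[
X=\mathsf PX_0,\qquad X_0=\sum_{j<k}(1-\mathsf P)^jX .
\]
By reversibility, $\mathsf PX_0$ is the expectation of the initial value of $X_0$ along a stationary path, given its endpoint. By Jensen's inequality, it suffices to prove the lemma for that initial value, which we again call $X$. It inherits the bounds~\eqref{eq:defects} and~\eqref{eq:cov}. In the two-factor case it also inherits Eq.~\eqref{eq:two} along the path, for the associated map $X[\cdot]$.

Along the path, let the scale decrease at unit speed from $\tau_1$ to $\tau$, and write it as $\tau_1e^{-\ell}$. Now $R,Y,d$ refer to this running scale. By Eq.~\eqref{eq:harm} and the bounds already proved, the drifts in $\ell$ of $R$ and $R^2$ are $-2R$ and $-3R^2$, up to $O_\prec(B^C\varrho^2)$. The martingale part of $R$ has the covariance of $Y_V$.

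\emph{Schatten norms.} Put $K=R^2+e^{-3\ell}$, so that $\hat F^2\lesssim K$. Let $\mathbf K$ be $K$, $K\otimes K$ or $K\otimes K^T$, as appropriate, with $k=1$ or $2$ factors. With $A=|X|^{1/2}$, the desired norm is at most $C\|A\mathbf KA\|_p$. We show that $e^{3k\ell}A\mathbf KA$ changes by at most $B^C\varrho$ times the assigned bound on $\|X\|_p$.

The drift errors above are acceptable. For $k=2$ there is also the cross variation of the two factors. Its defect part has norm $O_\prec(B^C\theta)$. By Eq.~\eqref{eq:Wick}, its $W$-average is $O(1/d)$ plus terms $d^{-1}|R^j\rangle\langle R^{6-j}|$, $j=2,3,4$. These occur only for $\tilde T$, which equals $T$ when $\beta=1$. They are acceptable by Eq.~\eqref{eq:two}, since
\[
d^{-1}\big\|A|R^j\rangle\big\|^2\lesssim\hs{X[R^j]} .
\]

For the martingale, use the Burkholder and Khintchine inequalities in the Schatten class~\cite{NVW,HP}. Its square-function density has $\|\cdot\|_{p/2}$ norm bounded by terms
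\[
B^C\|X\|_p\,\big\|\E_VY_VK'|X|K'^*Y_V\big\|_p .
\]
Here $Y_V$ acts on one factor, say the first, and $K'$ is a bounded product of functions of $R$. The defect part gains $B^C\varrho^2$, because the interpolation in Lemma~\ref{lem:cov} also applies to $\cC\otimes{\rm id}$. The $W$-average has $\|\cdot\|_p$ norm at most
\[
CD^{2/p}\|d^{-1}\Tr_1(R|X|R)\|+Cd^{-2}\|X\|_p .
\]
From $|X|\le X^2/v+v$ and $r_2=1$, the partial trace here is at most $C\|d^{-1}\Tr_1X^2\|^{1/2}$. This is $O_\prec(B^C\sqrt\gamma)$ for each of the defects. The Schatten bounds follow.

\emph{Hilbert--Schmidt norms.} On Hermitian matrices, real ones if $\beta=1$, define
\[
\mathsf q_\ell(K)=e^{3\ell}\hs{\Pi(RKR)}^2+\hs{RK}^2+e^{-3\ell}\hs K^2 .
\]
Let $\Xi$ represent this form in the hs inner product at scale $\tau_1$. Initially $\|\Xi\|\lesssim1$. At the endpoint, $\hat F=x^2+\omega R$ gives $\hs{\Phi K}^2\lesssim D^{3\xi}\mathsf q_\ell(K)$.

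We claim that the drift of $\Xi$ has norm $O_\prec(B^C\varrho^2)$. The third term is constant, and the second is handled by the drift of $R^2$. The first is a constant multiple of $\av{Y_K^2}$. Differentiating Eq.~\eqref{eq:harm} in direction $K$ gives $Y_K$ the drift $-\frac52Y_K$ under $W$-noise. Equation~\eqref{eq:Wick} and $\av{RY_K}=0$ give $\E\av{(\partial_WY_K)^2}=2\av{Y_K^2}$. Both statements hold up to relative errors $O(1/d)$. Including the trace normalization, the total rate is $3-5+2=0$.

In the defect part of the drift, the term $\av{R^2KR^2K}$ contributes $Z$, $\Sigma$, or $\cC$ paired with two bounded multiples of $K$. The other terms are products of traces containing at most one $K$, and are bounded by Lemma~\ref{lem:cov}. This proves the claim.

Next, $\partial_U\Xi$ is a sum of two types of operators, with coefficients $O(B^C)$:
\begin{itemize}
\item multiplication on one side by $Y_UR$ or $RY_U$, and on the other by $1$ or $R^2$;
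\item rank-one operators with one vector a power of $R$, and the other a bounded linear image of $Y_U$.
\end{itemize}
A matrix element of the first type between unit vectors is $\av{Y_UK}$ with $\av{|K|}\lesssim B^C$. Its variance is at most $C(\|T\|+1/d)\av{|K|}^2$. Lemma~\ref{lem:cov} handles the second type. Thus every such matrix element has variance $O_\prec(B^C\varrho^2)$. It\^o's formula for $\mathsf q_\ell(X)$ now proves the bound on $\Phi X$ in (i).

Write $\hat FX\hat F=\mathsf a_\tau R_\tau^2+x^{3/2}\Phi X$. Comparing scales $2\tau$ and $\tau$ bounds $\mathsf a_\tau-\mathsf a_{2\tau}$ by $O_\prec(x^{3/2})$ times the bound on $X$. Summation completes (i).

For two factors, write $X=\sum_\alpha\pm X_\alpha\otimes X_\alpha$ and put $\mathsf C=\sum_\alpha\pm|X_\alpha\rangle\langle X_\alpha|$. We must bound $\Tr(\mathsf C\Xi\mathsf C\Xi)$, which is initially $O_\prec(D^{C\xi}\gamma^2)$. Its first-order drift and its martingale are controlled by the preceding estimates. There remains the It\^o term
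\[
\E_V\Tr(\mathsf C\,\partial_V\Xi\,\mathsf C\,\partial_V\Xi).
\]
A rank-one factor contributes $B^C(\gamma+d^{-2})^{1/2}\gamma^2$, by the covariance bound. For two multiplications, the defect part applies $T$ or $\tilde T$ to two of the four indices of $\mathsf C$. It contributes $B^C\theta\gamma^2$.

In the $W$-average, terms containing $\nu_W$ gain $1/d$. By Eq.~\eqref{eq:Wick}, the others are $O(B^Cd^{-2})$ times sums of single traces, with powers of $R$ inserted between the $X_\alpha$. The order $X_\alpha X_{\alpha'}X_\alpha X_{\alpha'}$ contributes $B^C\gamma^2/d$, by the Cauchy--Schwarz inequality. The order $X_\alpha X_{\alpha'}X_{\alpha'}X_\alpha$ contributes
\[
B^Cd^{-2}\max_{j=2,3,4}\hs{X[R^j]}^2\prec B^C\varrho^2\gamma^2,
\]
by Eq.~\eqref{eq:two}. All these errors are $O_\prec(\gamma^2)$. Since $\xi$ was arbitrary, the lemma follows.
\end{proof}

\subsection{Closing the induction}

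Fix a new scale $\tau=x\sigma$. Lemma~\ref{lem:transport} and Eq.~\eqref{eq:chain} give all bounds on $T_\tau$ and $\tilde T_\tau$.

For $\Sigma_\tau$, let $[X]$ denote either norm of $\hat F\cC[X]\hat F$ at scale $\tau$. At a known scale $\sigma'=x'\sigma\ge2\tau_0$, Eq.~\eqref{eq:chain} gives
\[
x'\hat F\cC[F(\omega(\sigma'))^2]\hat F\doteq R_\tau R_{\sigma'}^{-1}\Sigma_{\sigma'}R_{\sigma'}^{-1}R_\tau .
\]
The right side is $O_\prec(\phi)$. In hs norm this is Lemma~\ref{lem:transport}(i), and in Schatten norm it follows from $\|R_\tau R_{\sigma'}^{-1}\|\lesssim1$. Thus $[F^2]\prec\phi/x'$.

Integration in $\omega$ gives $[1]+[F]\prec\phi$ for $t\le x'\le1/2$. Hence both $[G_{x'}]$ and $[dG_{x'}/dx']=\frac{x'}2[G_{x'}^2]$ are $O_\prec(\phi)$ there. Equation~\eqref{eq:extra} and its derivative extend these two bounds to all $x'\ge4x_0$, with only a constant loss. Since $F=1+\omega G$, we obtain $x[F(\omega(\tau))^2]\prec\phi$. This is the required bound on $\Sigma_\tau$.

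For $Z_\tau$, take first $\phi=\Lambda^3\gamma$. Equation~\eqref{eq:chain} gives
\[
\Pi Z_\tau=x^{1/2}\Phi Z+O_\prec(B^C\phi),\qquad
\av{R_\tau Z_\tau}=-\av{\Sigma_\tau}=x^2\av{MZ}+O_\prec(B^C\phi),
\]
with each trace normalized at its own scale. Lemma~\ref{lem:transport} yields $\hs{Z_\tau}\prec\phi/\varrho$. Pairing Eq.~\eqref{eq:chain} with $R_\tau$ also gives $c_\tau\prec B^C\Lambda^3\gamma/\varrho$. Therefore
\[
\|Z_\tau\|_p\prec x^2\Lambda\theta/\varrho+B^C\Lambda\theta+D^{1/p}B^C\Lambda^3\gamma/\varrho\lesssim\Lambda\theta/\varrho .
\]
This completes the induction and the proof of Proposition~\ref{prop}. \qed

\end{document}
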